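# A Short Proof of the PAC-Bayes-Empirical-Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the PAC-Bayes-Empirical-Bernstein inequality of Tolstikhin and Seldin (2013), with its original constants. The proof applies one change of measure to one statistic, the log-wealth of the best constant bet in hindsight. It needs no concentration inequality for the variance, no grid of parameters, and no union bound. Apart from basic facts of probability, the only result we quote without proof is Hoeffding's lemma. The argument also yields an empirical Bernstein bound without the $\ln\ln n$ term of the original.

## 1 Introduction

PAC-Bayesian inequalities bound the expected loss of a randomized predictor by its empirical loss plus a penalty, which depends on the divergence of the posterior from a prior. Tolstikhin and Seldin [1, Theorem 4] showed that the penalty can be made to scale with the empirical variance of the loss.

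Their proof passes through the true variance. The PAC-Bayes-Bernstein inequality of Seldin et al. [2] bounds the loss in terms of the true variance. A second PAC-Bayesian inequality bounds the true variance by the empirical one, using concentration of self-bounding functions [3] and the self-bounding property of the sample variance [4]. Each half requires a union bound over its own geometric grid, and a third union bound joins the halves.

Jang et al. [5] found a more direct route, based on the regret of a betting algorithm. Their bound holds for all sample sizes at once, but its complexity term contains about $\frac12\ln n$ where that of [1] contains about $\ln\ln n$. It therefore does not imply the original theorem.

In this work we prove the original theorem using a one-sided version of the statistic of Jang et al. The proof has two steps. First we show that the statistic has an exponential tail. This fact is due to Ming et al. [6], and we prove it in a few lines by differentiating with respect to the bet. Then we show that, on every sample, the statistic and the empirical variance together control the gap between expected and empirical loss. The true variance never appears.

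Section 2 states the theorem and introduces the statistic. Section 3 states our bounds and Section 4 contains all the proofs. We compare with earlier arguments in Section 5 and conclude in Section 6.

## 2 Problem Setting and Background

### 2.1 Notations and Definitions

Let $S=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample with $n\ge2$. Each hypothesis $h\in\mathcal H$ incurs a loss $\ell_h(X,Y)\in[0,1]$, jointly measurable in $h$ and $(X,Y)$. Its expected loss is $L(h)$, its average loss on $S$ is $L_n(h)$, and

$$
\Delta(h)=L(h)-L_n(h),\qquad 
\mathbb V_n(h)=\frac1{n-1}\sum_{i=1}^n\bigl(\ell_h(X_i,Y_i)-L_n(h)\bigr)^2 .
$$

Throughout, $\delta\in(0,1)$ and the prior $\pi$ on $\mathcal H$ are fixed independently of $S$. For a distribution $\rho$ on $\mathcal H$ we abbreviate

$$
\Delta(\rho)=\mathbb E_\rho[\Delta(h)],\qquad v=\mathbb E_\rho[\mathbb V_n(h)],\qquad \mathrm{KL}=\mathrm{KL}(\rho\|\pi).
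$$

In the notation of [1], $\Delta(\rho)=L(G_\rho)-L_n(G_\rho)$. All bounds below are trivial when $\mathrm{KL}=\infty$, so we take it to be finite.

We use Hoeffding's lemma [7]: if $x\in[0,1]$ is a random variable with mean $\mu$, then $\mathbb E[e^{s(\mu-x)}]\le e^{s^2/8}$ for all real $s$.

### 2.2 PAC-Bayes-Empirical-Bernstein bound

Our goal is the following result, which is [1, Theorem 4] with all definitions written out.

**Theorem 1** (Tolstikhin and Seldin). *Fix $c_1,c_2>1$, put $\varepsilon=\ln\frac2\delta$, and let*

$$
\nu_1=\left\lceil\frac1{\ln c_1}\ln\sqrt{\frac{(e-2)n}{4\varepsilon}}\right\rceil+1,\qquad
\nu_2=\left\lceil\frac1{\ln c_2}\ln\left(\frac12\sqrt{\frac{n-1}{\varepsilon}+1}+\frac12\right)\right\rceil,
$$

$$
b_1=\frac{\mathrm{KL}+\ln\frac{2\nu_1}\delta}{n},\qquad 
b_2=\frac{\mathrm{KL}+\ln\frac{2\nu_2}\delta}{n-1},
$$

$$
\bar V=\min\left\{\frac14,\; v+(1+c_2)\sqrt{\frac{vb_2}2}+2c_2b_2\right\}.
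$$

*With probability greater than $1-\delta$, every $\rho$ satisfies*

$$
\Delta(\rho)\le
\begin{cases}
(1+c_1)\sqrt{(e-2)\bar Vb_1}&\text{if } b_1\le(e-2)\bar V,\\[2pt]
2b_1&\text{otherwise.}
\end{cases}
\tag{1}
$$

The statement presupposes $\nu_1\ge1$, since otherwise $b_1$ is undefined. We always have $\nu_2\ge1$.

### 2.3 The optimal log-wealth

For a fixed $h$ write $x_i=\ell_h(X_i,Y_i)$ and $\mu=L(h)$, and define

$$
M(u)=\prod_{i=1}^n\frac{1-ux_i}{1-u\mu}\quad(0\le u<1),\qquad 
Z(h)=\sup_{0\le u<1}\ln M(u).
\tag{2}
$$

Each factor is positive and has mean one, so $M(u)$ is the wealth of a gambler who repeats a fair bet on small losses. Since $M(0)=1$, we have $Z(h)\in[0,\infty]$.

Up to a reparametrization of the bet, $Z(h)$ is the one-sided form of the optimal log-wealth in [5]. It is also the log-likelihood ratio of Wang and Zhao [8], and $Z(h)/n$ is the $\mathrm{KL}_{\inf}$ statistic of Honda and Takemura [9].

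Wang and Zhao conjectured that $\sup_uM(u)$ satisfies the tail bound that Markov's inequality gives for a single $u$. Ming et al. [6] proved this by dominating the wealth by normalized elementary symmetric polynomials and showing that these form a demi-supermartingale. Our proof (Lemma 2) borrows their idea of stopping at a first passage and using monotonicity in each observation. We stop in the parameter $u$ itself, so no auxiliary process is needed.

## 3 Main Results

We obtain Theorem 1 from two bounds that are simpler to state.

### 3.1 PAC-Bayesian bound on the optimal log-wealth

**Theorem 2.** *Fix $\alpha\in(0,1)$. With probability greater than $1-\delta$, every $\rho$ satisfies*

$$
\frac{\mathbb E_\rho[Z(h)]}{n}\le\beta,\qquad\text{where}\quad 
\beta=\frac{\mathrm{KL}+\ln\frac1{(1-\alpha)\delta}}{\alpha n}.
\tag{3}
$$

The optimization over the bet takes place inside $Z(h)$. We may therefore choose the bet after seeing $S$ and $\rho$, which is why no grid is required.

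### 3.2 Empirical Bernstein bound without a grid

**Theorem 3.** *On the event of Theorem 2, every $\rho$ satisfies*

$$
\Delta(\rho)\le\min\left\{\sqrt{\beta/2},\;\sqrt{2v\beta}+\beta\right\}.
\tag{4}
$$

The two terms of the minimum correspond to the two terms in $\bar V$. We will see that when $n>8\ln\frac2\delta$, the bound (4) with $\alpha=\frac34$ is at least as tight as (1) for all $\rho$, $c_1$, and $c_2$. For smaller $n$, inequality (1) follows directly from Hoeffding's lemma.

## 4 Proofs

We begin with the standard change of measure (compare [1, Lemma 1]) and include its proof.

**Lemma 1.** *Let $f(h,S)$ be measurable and bounded below, with $\mathbb E_S[e^{f(h,S)}]\le C<\infty$ for every $h$. With probability greater than $1-\delta$, every $\rho$ satisfies $\mathbb E_\rho[f]\le\mathrm{KL}+\ln\frac C\delta$.*

*Proof.* The random variable $\mathbb E_\pi[e^f]$ has mean at most $C$, so it exceeds $C/\delta$ with probability less than $\delta$. When it does not, Jensen's inequality with $p=d\rho/d\pi$ gives

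$$
\mathbb E_\rho[f]-\mathrm{KL}=\mathbb E_\rho\bigl[\ln(e^f/p)\bigr]\le\ln\mathbb E_\rho\bigl[e^f/p\bigr]\le\ln\mathbb E_\pi\bigl[e^f\bigr]\le\ln\frac C\delta.\qquad\square
$$

**Lemma 2.** *For every $h$ and $t\ge1$ we have $\mathbb P\bigl(e^{Z(h)}>t\bigr)\le1/t$.*

*Proof.* Let $M_i(u)$ be the product in (2) with the $i$-th factor omitted. Then

$$
M'(u)=\frac1{(1-u\mu)^2}\sum_{i=1}^n(\mu-x_i)M_i(u).
$$

Let $I(u)$ be the indicator that $M\le t$ throughout $[0,u]$, and let $I_i(u)$ be the same indicator computed with $x_i$ replaced by $\mu$. Increasing $x_i$ can only decrease $M$, so it can only increase $I(u)$. Hence

$$
(\mu-x_i)I(u)\le(\mu-x_i)I_i(u).
$$

Multiply by $M_i(u)>0$. The right side then has mean zero, because $I_i(u)M_i(u)$ is independent of $x_i$. Summing over $i$ gives $\mathbb E[I(u)M'(u)]\le0$.

Fix $a\in(0,1)$ and let $\tau$ be the largest $u\in[0,a]$ with $I(u)=1$. If $M$ exceeds $t$ somewhere on $[0,a]$, then $M(\tau)=t$ by continuity. Therefore

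$$
t\,\mathbb P\Bigl(\max_{[0,a]}M>t\Bigr)\le\mathbb E[M(\tau)]=1+\int_0^a\mathbb E[I(u)M'(u)]\,du\le1 .
$$

Fubini's theorem applies because $M'$ is bounded on $[0,a]$, uniformly in $S$. Now let $a\uparrow1$. $\square$

*Proof of Theorem 2.* Following a device of McAllester [10], we integrate the tail bound:

$$
\mathbb E\bigl[e^{\alpha Z(h)}\bigr]=1+\int_1^\infty\alpha t^{\alpha-1}\,\mathbb P\bigl(e^{Z(h)}>t\bigr)\,dt\le1+\frac{\alpha}{1-\alpha}=\frac1{1-\alpha}.
$$

Apply Lemma 1 with $f=\alpha Z$. $\square$

The next lemma is deterministic. Related lower bounds on the log-wealth appear in [5]. Gupta et al. [11] use the same logarithmic inequality to bound the empirical likelihood statistic.

**Lemma 3.** *For every sample, every $h$, and every $s>0$,*

$$
\Delta(h)\le\frac s8+\frac1s\cdot\frac{Z(h)}n
\qquad\text{and}\qquad
\Delta(h)\le\frac{\mathbb V_n(h)}{2s}+(1+s)\frac{Z(h)}n .
\tag{5}
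$$

*Proof.* Each inequality comes from one choice of $u$ in (2). We omit the argument $h$.

First take $u=1-e^{-s}$. Convexity of the exponential gives $1-ux_i\ge e^{-sx_i}$. Hoeffding's lemma for a Bernoulli variable with mean $\mu$ gives $1-u\mu\le e^{-s\mu+s^2/8}$. Thus $Z/n\ge s\Delta-s^2/8$, which is the first inequality.

Next put $\theta=1/(1+s)$ and take $u=\theta/(1+\theta L_n)$, so that

$$
\frac{1-ux_i}{1-u\mu}=\frac{1+y_i}{1-\theta\Delta},\qquad y_i=\theta(L_n-x_i)\ge-\theta .
$$

For $y\ge-\theta$ we have

$$
y-\ln(1+y)=\int_0^y\frac{w}{1+w}\,dw\le\frac{y^2}{2(1-\theta)}.
$$

Also $\sum_iy_i=0$, $\sum_iy_i^2\le n\theta^2\mathbb V_n$, and $-\ln(1-\theta\Delta)\ge\theta\Delta$. Hence

$$
\frac Zn\ge\theta\Delta-\frac{\theta^2\,\mathbb V_n}{2(1-\theta)} .
$$

Dividing by $\theta$ gives the second inequality. $\square$

*Proof of Theorem 3.* Averaging (5) over $\rho$ and using (3), we get

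$$
\Delta(\rho)\le\frac s8+\frac\beta s\qquad\text{and}\qquad\Delta(\rho)\le\frac v{2s}+(1+s)\beta
$$

for all $s>0$. Take the infimum over $s$ in each. $\square$

It remains to compare with the constants of [1].

*Proof of Theorem 1.* Let $B$ be the right side of (1). In both of its cases,

$$
B\ge2\max\left\{b_1,\sqrt{(e-2)\bar Vb_1}\right\}.
\tag{6}
$$

*Suppose $n\le8\varepsilon$.* Then $b_1\ge\frac18$. Hoeffding's lemma gives $\mathbb E[e^{n\Delta(h)}]\le e^{n/8}$. By Lemma 1, with probability greater than $1-\delta$ every $\rho$ satisfies $\Delta(\rho)\le b_1+\frac18\le2b_1\le B$.

*Suppose $n>8\varepsilon$.* We use Theorem 3 with $\alpha=\frac34$, so that $\beta=\frac43b$ with $b=(\mathrm{KL}+\ln\frac4\delta)/n$. We claim that

$$
b_1\ge b\qquad\text{and}\qquad c_2b_2\ge b.
\tag{7}
$$

The first inequality holds because $(e-2)n>4\varepsilon$ forces $\nu_1\ge2$. The second is clear if $\nu_2\ge2$. If $\nu_2=1$, put $r=(n-1)/n<1$. The definition of $\nu_2$ gives $2c_2\ge1+\sqrt{1+8r}\ge4r$, so $c_2b_2\ge2(\mathrm{KL}+\varepsilon)/n\ge b$.

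By (7) and $1+c_2\ge2\sqrt{c_2}$, we have $\bar V\ge\min\{\frac14,\,v+\sqrt{2vb}+2b\}$. Since $4(e-2)>2.8$, inequality (6) yields

$$
B^2\ge b\,\min\left\{0.7,\;2.8v+3.9\sqrt{vb}+5.6b\right\}.
$$

The squares of the two terms in (4) are $\beta/2=\frac23b\le0.7b$ and

$$
\bigl(\sqrt{2v\beta}+\beta\bigr)^2\le b\bigl(2.7v+4.4\sqrt{vb}+1.8b\bigr)\le b\bigl(2.8v+3.9\sqrt{vb}+2.8b\bigr),
$$

where the last step uses $0.5\sqrt{vb}\le0.1v+b$. So the right side of (4) is at most $B$.

Which case applies depends only on $n$ and $\delta$, so no union bound is involved. $\square$

## 5 Comparison

Table 1 lists what each argument needs in addition to the change of measure.

*Table 1: Ingredients of the three proofs.*

| | Tolstikhin and Seldin [1] | Jang et al. [5] | This paper |
|---|---|---|---|
| Imported results | PAC-Bayes-Bernstein inequality; concentration of self-bounding functions; self-bounding property of the sample variance | Regret bound for a betting algorithm; Ville's inequality | Hoeffding's lemma |
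| Grids | Two | None | None |
| Union bounds | Three | None | None |
| Growth in $n$ of the term added to $\mathrm{KL}$ | $\ln\ln n$ | $\frac12\ln n$ | Constant |
| Gives Theorem 1 | Yes | No | Yes |

The shorter argument also gives a smaller bound. As in the illustration in [1], let $\mathrm{KL}=18$, $\delta=0.05$, and $c_1=c_2=1.15$. For $n=1000$ and $v=0.01$, the right side of (1) is about $0.085$, while that of (4) with $\alpha=\frac34$ is about $0.054$.

The earlier arguments have by-products that ours does not. The proof in [1] gives a bound on the true variance [1, Theorem 3], which we bypass, and the bound in [5] is uniform over sample sizes.

## 6 Conclusions and future work

We proved the PAC-Bayes-Empirical-Bernstein inequality at full strength from a tail bound for the optimal log-wealth, one change of measure, and two explicit choices of the bet.

Independence is essential to the argument, since the analogue of Lemma 2 fails for general sequences of conditionally fair bets [6, Example 3.4]. It would be interesting to know which dependent samples still admit a bound of the form (4).
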